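# THE EXACT DELAY OF DATA-DRIVEN QUICKEST CHANGE DETECTION UNDER GEOMETRIC MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quickest detection of a change between two unknown Markov kernels is considered when the false alarm guarantee may not rely on the Markov model. It must hold for every stationary process with mixing coefficients $\alpha(t)\le R\lambda^t$. The detector has a reference stream and $N$ historical pre-change samples. For false alarm rate $1/\psi$, the optimal delay at every regular pair of kernels is shown to be, to first order,

$$\log\psi\left(\frac1I+\frac{h(\theta)}{\log(1/\lambda)}\right),\qquad \theta=\frac{\log (N+2)}{\log\psi},$$

away from the jumps of $h$. Here $I$ is the Kullback–Leibler rate and $h$ is the mean length of an explicit Huffman code. One rule attains this delay for all such pairs without knowing the kernels. Without historical samples, the optimum is $\log\psi\cdot\log_2\log\psi/\log(1/\lambda)$, even when the data are in fact independent. The delay $\log\psi/I$ of a detector that knows the model requires $\psi^{1-o(1)}$ historical samples.

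***Index Terms***— Sequential Change Detection, Strong Mixing, Maximum Mean Discrepancy, Huffman Tree, First-Order Optimality.

## 1. INTRODUCTION

In quickest change detection (QCD), the law of a data stream changes at an unknown time, and an alarm should follow quickly while false alarms stay rare. If the stream is a Markov chain whose kernel changes from a known $P$ to a known $Q$, the best delay at false alarm rate $1/\psi$ is asymptotically $\log\psi/I$, where $I$ is the Kullback–Leibler rate [4].

Zhang, Sun, Herrera and Zou [1, 2] and Chen, Tang and Gupta [3] replaced knowledge of the kernels by reference data. Their tests, based on the maximum mean discrepancy (MMD), have delay $\mathcal O(\log\psi)$. Their false alarm bounds require a uniformly ergodic, possibly hidden, Markov chain. This excludes even stable autoregressions with Gaussian noise.

Chen, Gupta, Sun and Shroff [5] therefore considered geometrically $\alpha$- or $\beta$-mixing data. Their bounds give delay $\mathcal O(\log^2\psi)$, and they raise the question of whether the logarithmic order can be recovered. The inequality in [6, Corollary 12] points to an upper bound of order $\log\psi\log\log\psi$, but gives neither a sharp constant nor a converse. Recent results for dependent data with an unknown null law [7–9] treat finite-state Markov models.

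In this paper we determine the optimal delay under a mixing-based guarantee, including its constant and its dependence on the amount of reference data. The result holds at each regular pair $(P,Q)$ separately, and it has three consequences.

- With only the reference stream of [1], logarithmic delay is impossible at every such pair. The optimal first-order delay depends on $\lambda$ alone.
- Logarithmic delay is possible exactly when the historical sample grows at least like a power of $\psi$.
- The optimal constant jumps when the historical sample size passes $\psi,\psi^{1/2},\psi^{1/3},\dots$. In particular, $\psi^{0.99}$ samples are worth no more than $\psi^{0.51}$ to first order.

Our rule combines short tests placed at the leaves of a Huffman tree [11], with a gap at each internal node. Recursive insertion of gaps is a known device for mixing sequences [6, 10].

The main work is the converse. We perturb the $P$-chain so that it occasionally imitates $Q$ for a long time. This creates long-range dependence, which we cancel by removing imitations that have holes in them. The Huffman cost determines how long the imitation can be before there is too little probability to remove. Algebraic constructions of weakly dependent processes go back to [12], and our positivity step uses the standard induction for a hard-core gas at small negative activity [13].

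## 2. PROBLEM FORMULATION

Let $\mathcal X$ be a standard Borel space. For a stationary process, let $\alpha(t)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by times $\le0$ and $E'$ determined by times $\ge t$. Let $\beta(t)\ge\alpha(t)$ be the total variation distance between the joint law of these two halves and the product of their laws. Fix $R\ge1$ and $0<\lambda<1$, and let $\mathcal C$ be the class of stationary laws with $\alpha(t)\le R\lambda^t$ for all $t\ge1$.

As in [1], at time $t$ we observe $X_t$ and a reference sample $Y_t$, and $\mathcal F_t=\sigma(X_i,Y_i:1\le i\le t)$. A *history* $Y'_1,\dots,Y'_N$ is also available from the start, and a stopping rule may use it. The three sequences are independent, and $Y$ and $Y'$ follow the pre-change law. The observation model of [1] is the case $N=0$.

A rule $T$ is *valid* if, for every pre-change law in $\mathcal C$,

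$$\mathbb P_\infty(T\le t)\le t/\psi\qquad\text{for all }t\ge1. \tag{1}$$

This implies that the average run length (ARL) is at least $\psi/2$. We use (1) because, for a composite pre-change class, a bound on the ARL alone can be met by rules with no real ability to detect [14]. Over uniformly ergodic chains with given constants, the CuSum of [1] satisfies a bound of the form (1), by a union bound in the supermartingale argument of [2].

Delay is evaluated at a pair of kernels $(P,Q)$. Under $\mathbb P_\tau$, the sequences $Y,Y'$ are stationary $P$-chains and $X_0\sim\pi_P$. The sample $X_t$ is drawn using $P$ for $t<\tau$ and using $Q$ for $t\ge\tau$. The worst-case average detection delay is

$$\mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

The history is averaged in this expectation. Write $F_P(dx,dy)=\pi_P(dx)P(x,dy)$, and define $F_Q$ likewise.

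**Assumption 1.** *For all $x$, $A$ and $t\ge1$, $|P^t(x,A)-\pi_P(A)|\le R\lambda^t\pi_P(A)$. The kernel $Q$ is uniformly ergodic, $Q(x,dy)=r(x,y)P(x,dy)$ with $r\le r_0<\infty$, and $I=\int\log r\,dF_Q>0$.*

These are the regular pairs. They include any two distinct i.i.d. laws with bounded likelihood ratio. For suitable $R,\lambda$, they also include any two distinct ergodic finite chains with $Q(x,\cdot)\ll P(x,\cdot)$.

Throughout,

$$L=\log\psi,\qquad \gamma=\log(1/\lambda),\qquad \theta_\psi=\frac{\log(N+2)}{L}.$$

We let $\psi\to\infty$ with $N=N(\psi)$, and assume that $\theta_\psi\to\theta\in[0,\infty]\setminus\{1,\frac12,\frac13,\dots\}$. Constants $c,C>0$ do not depend on $\psi$. In false alarm bounds they depend only on $R$ and $\lambda$.

### 2.1. Preliminaries: Mixing and MMD

Let $D$ be the MMD of a measurable characteristic kernel on $\mathcal X^2$, with values in $[0,1]$ and a separable Hilbert space. We use three standard facts.

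**(F1)** Two $[0,1]$-valued variables determined by times $\le0$ and $\ge t$ have covariance at most $\alpha(t)$. The coefficient $\alpha(t)$ of a pair of independent processes is at most the sum of their coefficients [15].

**(F2)** For Hilbert-valued variables of norm at most one, the corresponding covariance is at most an absolute constant times $\alpha(t)$ [16, Lemma 2.2]. Consider a law in $\mathcal C$ with pair law $F$, and let $\hat F$ be the empirical law of consecutive pairs in $m$ samples. Expanding the square gives $\mathbb E\,D(\hat F,F)^2\le C/m$.

**(F3)** For a uniformly ergodic chain, a bounded function on $\mathcal X^2$ and $\varepsilon>0$, the average over $\ell$ consecutive pairs is within $\varepsilon$ of its stationary mean with probability at least $1-Ce^{-c\ell}$. This holds uniformly in the initial state ([17], applied to the chain of pairs).

### 2.2. Preliminaries: Weighted Trees

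Consider a binary tree whose leaves have weights $w_i\ge0$ and depths $d_i$. The weight of a node is the total weight of the leaves below it. The *cost* of the tree is $\sum_iw_id_i$, which equals the sum of the weights of the internal nodes.

Let $H(u,v)$ be the least cost of a tree of total weight $u$ with all $w_i\le v$. It is nondecreasing in $u$. Joining $p$ trees one at a time gives

$$H(u,v)\le\sum_{i=1}^pH(u_i,v)+(p-1)u\qquad\text{if }u=\sum_{i=1}^p u_i. \tag{2}$$

**Lemma 1.** *We have $H(u,v)=u\,h(v/u)$, where*

$$h(x)=d-(2^d-k)x,\qquad k=\lceil1/x\rceil,\quad d=\lceil\log_2k\rceil .$$

*An optimal tree has $k-1$ leaves of weight $v$ and one of weight $v'=u-(k-1)v$.*

*Proof.* Any admissible tree has at least $k$ leaves. With depths sorted increasingly, its cost is at least $v\sum_{i<k}d_i+v'd_k$. Kraft's inequality gives $d_k\ge d$ and

$$\sum_{i<k}(1+d-d_i)\le\sum_{i<k}2^{d-d_i}<2^d .$$

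The left side is an integer, so $\sum_{i<k}(d-d_i)\le2^d-k$. The cost is thus at least $du-(2^d-k)v$. Equality holds when $2^d-k$ leaves of weight $v$ have depth $d-1$ and the others have depth $d$. □

The function $h$ vanishes on $[1,\infty)$ and is continuous except at the points $1/k$. Also $h(x)=\log_2(1/x)+\mathcal O(1)$ as $x\to0$.

## 3. MAIN RESULTS

### 3.1. The Stopping Rule

A weighted tree defines a *template*. Its leaves are laid out from left to right as intervals of time. At an internal node of weight $x$, the two subtrees are separated by $\lceil(x+\log 8R)/\gamma\rceil$ unused samples. A template with $k$ leaves therefore has span at most

$$\text{total length of the leaves}+\text{cost}/\gamma+Ck. \tag{3}$$

At each time, every template that fits in the observed data is placed on the most recent samples. We use two rules.

**Kernel rule $T_1$.** Let $m=\lceil\sqrt{\log L}\,\rceil$, $z=L/\sqrt m$ and $k=\lceil L+2z\rceil$. Take an optimal tree with $k$ leaves of weight one, each covering $m$ samples. A leaf *fires* if the MMD between the empirical pair laws of $X$ and $Y$ on it exceeds $m^{-1/4}$. This MMD is the block statistic of [1]. The rule stops when at most $z$ leaves fail to fire.

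**Record rule $T_2$.** Set $T_2=\infty$ unless $\log N\ge(\log L)^3$. Otherwise put

$$u=L+6\log L,\qquad v=\min\{u,\ \log N-4\log L\},$$

and take the tree of Lemma 1 for $H(u,v)$. Let $\phi_1,\phi_2,\dots$ enumerate the rational-valued simple functions over a countable algebra that generates the $\sigma$-field of $\mathcal X^2$.

There is one template for each triple of positive integers $j\le L$ and $\ell,\ell'\le L^2$. In it, the last leaf of Lemma 1 covers $\ell'$ transitions and every other leaf covers $\ell$. The *score* of an interval is the sum of $\phi_j$ over its transitions.

A leaf of weight $x$ fires if its score strictly exceeds the scores of $\lceil4Le^x\rceil$ intervals of the same length in the history. These intervals start every $\lceil3L^2\rceil$ samples, and they fit in the history because $e^x\le N/L^4$. The rule stops when all leaves of some template fire.

Our stopping time is $T^*=\min(T_1,T_2)$. It does not depend on $P$ or $Q$. Once the history is processed, it needs a number of operations and function evaluations per sample that is polynomial in $\log\psi$.

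**Theorem 1.** *(a) Under Assumption 1,*

$$\mathrm{WADD}(T^*)\le(1+o(1))\,L\left(\frac1I+\frac{h(\theta_\psi)}\gamma\right). \tag{4}$$

*(b) Fix $\Delta>0$. Let $Y$ have any law in $\mathcal C$. Suppose that from time $\tau$ on, $X$ coincides with a process in $\mathcal C$ that is independent of $Y$, and that the two pair laws are at MMD at least $\Delta$. Then, uniformly in $\tau$ and in the two processes,*

$$\mathbb E(T^*-\tau)^+\le(1+o(1))\,L\log_2L/\gamma .$$

*Proof.* By (3) and Lemma 1, the template of $T_1$ has span $n_1\le(1+o(1))L\log_2L/\gamma$. Consider consecutive disjoint placements of it after the change.

In case (b), each leaf fails to fire with probability at most $C/m$, by (F2). By Markov's inequality, a placement fails to raise the alarm with probability at most $\delta=Ck/(mz)\to0$. Among the first $j$ placements, select $s=\lfloor\sqrt j\rfloor$ whose indices are $s$ apart. By (F1), all $j$ fail with probability at most $\min\{\delta,\ \delta^s+2sR\lambda^s\}$. The sum of these bounds over $j$ tends to zero by dominated convergence. This proves (b).

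Under Assumption 1 we have $F_P\ne F_Q$, since $I>0$. Apply (F3) to a unit-norm function attaining $D(F_P,F_Q)$. This gives the bound $C/m$ conditionally on any past, so each placement fails with conditional probability $o(1)$. Hence

$$\text{from any time}\ge\tau\text{ and any past, the mean remaining time to }T_1\text{ is at most }(1+o(1))n_1. \tag{5}$$

If $\log N<(\log L)^3$, then $h(\theta_\psi)\sim\log_2L$, and (5) proves (4).

Now let $\log N\ge(\log L)^3$ and fix $0<\varepsilon<I/3$. We first find $\phi=\phi_j$, independent of $\psi$, such that

$$\int\phi\,dF_Q\ge I-\varepsilon,\qquad \mathbb E\exp\sum_{i=1}^\ell\phi(Y_i,Y_{i+1})\le Ce^{\varepsilon\ell}\quad\text{for all }\ell. \tag{6}$$

Approximate $\phi^*=\log(r+\varepsilon/2)$ in $L^1(F_P+F_Q)$ by functions $\phi_j$ bounded by $\|\phi^*\|_\infty+1$. The first inequality holds for any close enough approximation. For the second, put

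$$A(x,dy)=e^{\phi(x,y)}P(x,dy),\qquad \eta(x)=\int|e^\phi-e^{\phi^*}|\,P(x,dy).$$

Then $A1\le1+\varepsilon/2+\eta$. Since $P(x,\cdot)\le(1+R)\pi_P$, a close enough approximation also gives $A\eta\le C\int\eta\,d\pi_P\le\varepsilon/2$. Thus $a_\ell=\sup A^\ell1$ satisfies

$$a_\ell\le(1+\varepsilon/2)a_{\ell-1}+(\varepsilon/2)a_{\ell-2},$$

and (6) follows.

Use the template with this $\phi$ in which a leaf of weight $x$ covers $\ell(x)=\lceil(x+\varepsilon v)/(I-3\varepsilon)\rceil$ transitions. It is among those used by $T_2$ for large $\psi$. Since $v\le u$, the number of leaves is at most $2u/v=o(L)$. By (3), the span is

$$n_2\le\frac{(1+2\varepsilon)u}{I-3\varepsilon}+\frac{H(u,v)}\gamma+o(L).$$

By (6) and Markov's inequality, outside an event of probability $CLe^{-\varepsilon v}$, all historical scores used for weight $x$ are at most

$$x+\varepsilon v+\varepsilon\ell(x)\le(I-2\varepsilon)\ell(x).$$

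By (F3), a post-change leaf exceeds this level with conditional probability at least $1-Ce^{-cv}$. So the placement starting at $\tau$ fails with conditional probability at most $CLe^{-cv}=o(1/\log L)$.

On failure we apply (5), which gives $\mathrm{WADD}(T^*)\le n_2+o(L)$. Lemma 1 and the assumption on $\theta$ give $H(u,v)\le(1+o(1))Lh(\theta_\psi)$. Letting $\varepsilon\to0$ proves (4). □

The false alarm bound rests on the following property of templates.

**Lemma 2.** *Let a process have $\alpha(t)\le2R\lambda^t$. Suppose that $\xi_i\in[0,1]$ depends only on leaf $i$ of a template and that $\mathbb E\xi_i\le e^{-w_i}/2$. Then $\mathbb E\prod_i\xi_i\le e^{-\sum_iw_i}/2$.*

*Proof.* Use induction on the tree. At a node of weight $x$, the product of the means over the two subtrees is at most $e^{-x}/4$. By (F1) and the choice of gap, the covariance is also at most $e^{-x}/4$. □

**Theorem 2.** *The rule $T^*$ is valid for all $\psi$ above a constant that depends only on $R$ and $\lambda$.*

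*Proof.* By (F2), a leaf of $T_1$ fires with probability at most $C/\sqrt m$. Set $\xi_i=1$ if leaf $i$ fires and $\xi_i=e^{-2}$ otherwise. Then $\mathbb E\xi_i\le e^{-1}/2$ for large $\psi$. Lemma 2, applied to $(X,Y)$, bounds the alarm probability at any one time by $e^{2z-k}/2\le1/(2\psi)$.

For $T_2$, call the historical maximum used for weight $x$ *bad* if an independent pre-change score exceeds it with probability more than $p=e^{-x}/2$. Let $y=\inf\{s:\mathbb P(\text{score}>s)\le p\}$. A bad maximum requires all the historical scores to be below $y$, and each is so with probability at most $1-p$.

The historical intervals are at least $L^2$ apart. By repeated use of (F1), the maximum is bad with probability at most

$$(1-p)^{4Le^x}+5Le^uR\lambda^{L^2}\le2e^{-2L}.$$

There are at most $2L^3$ maxima and $L^5$ templates. Given a history with no bad maximum, Lemma 2 applies to the firing indicators. Therefore

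$$\mathbb P_\infty(T_2\le t)\le4L^3e^{-2L}+tL^5e^{-u}/2\le t/(2\psi).$$

Adding the bounds for $T_1$ and $T_2$ gives (1). □

### 3.2. A Matching Lower Bound

**Theorem 3.** *Let $(P,Q)$ satisfy Assumption 1. Let $T=T_\psi$ be any rules, possibly depending on $P$ and $Q$, that satisfy (1) for every stationary law with $\beta(t)\le R\lambda^t$. Then*

$$\mathrm{WADD}(T)\ge\mathbb E_1(T-1)^+\ge(1-o(1))\,L\left(\frac1I+\frac{h(\theta_\psi)}\gamma\right).$$

*In particular, $T^*$ is first-order optimal among valid rules at every such pair.*

For $N=0$ the right side is $(1-o(1))L\log_2L/\gamma$. So Theorem 1(b) cannot be improved even at a single regular pair of i.i.d. laws. For guarantees of the form (1), this answers the question of [5] in the negative.

Fix $0<\varepsilon<1/3$. For the rest of Section 3, redefine

$$m=\lceil(\log L)^2\rceil,\qquad v=(1+\varepsilon)\max\{\log(N+2),(\log L)^3\},$$

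and put

$$\Gamma(u)=\frac u{I+2\varepsilon}+\frac{H(u,v)}{\gamma'},\qquad \gamma'=\frac\gamma{1-3\varepsilon},\qquad K=\left\lfloor\frac{\Gamma((1-\varepsilon)L)}m\right\rfloor,\qquad n=Km.$$

Then $n=\mathcal O(L\log L)$ and $K=o(L)$. The proof uses the following proposition, which is established in Section 3.3.

**Proposition 1.** *For large $\psi$ there is a stationary law $\mu$ with the following properties.*

1. *$\beta(t)\le R\lambda^t$ for all $t\ge1$.*
2. *On $N+n$ consecutive samples, $\mu$ is within $o(1)$ of the stationary $P$-chain in total variation.*
3. *There is an event $G$ of $X_0,\dots,X_n$ with $\mathbb P_1(G)\to1$ such that $\mu(E)\ge\psi^{-1+\varepsilon/2}\,\mathbb P_1(E\cap G)$ for every event $E$ of these samples.*

*Proof of Theorem 3.* Apply (1) at $t=n$ with pre-change law $\mu$. Use part 3 for $X$ conditionally on $(Y,Y')$, and then part 2 for $Y$ and $Y'$. This gives

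$$n/\psi\ge\psi^{-1+\varepsilon/2}\big(\mathbb P_1(T\le n)-o(1)\big).$$

Hence $\mathbb P_1(T\le n)\to0$ and $\mathbb E_1(T-1)^+\ge(1-o(1))n$. By Lemma 1,

$$n\ge(1-\varepsilon)L\left(\frac1{I+2\varepsilon}+\frac1{\gamma'}\,h\Big(\frac v{(1-\varepsilon)L}\Big)\right)-m .$$

If $\theta=0$, the value of $h$ here is asymptotic to $h(\theta_\psi)$. If $0<\theta<1$, then $h$ is continuous at $\theta$. If $\theta>1$, then $h(\theta_\psi)=0$ eventually. In each case, letting $\varepsilon\to0$ completes the proof. □

### 3.3. Proof of Proposition 1

In this section $\mathsf P$ and $\mathsf E$ refer to the two-sided stationary $P$-chain. An interval $(i,j]$ stands for the transitions between times $i$ and $j$. Two intervals are disjoint if they share no transition.

**Step 1: cells.** A *cell* is an interval $(i,i+m]$. Its interior consists of the samples $X_{i+1},\dots,X_{i+m-1}$. Let $r^{(m)}$ be the product of $r$ over the cell. Its conditional mean given the two end samples is $dQ^m(X_i,\cdot)/dP^m(X_i,\cdot)$, evaluated at $X_{i+m}$.

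Assumption 1 gives $Q^m(x,\cdot)\le r_0(1+R)\pi_P$, and $P^m(x,\cdot)\ge\pi_P/2$ for large $m$. So this conditional mean is at most $M=2r_0(1+R)$. Define

$$\Lambda^\circ=M^{-1}\min\{r^{(m)},e^{m(I+\varepsilon)}\},\qquad \Lambda=\Lambda^\circ+1-\mathsf E[\Lambda^\circ\mid X_i,X_{i+m}].$$

Then $\Lambda^\circ\le\Lambda\le e^{m(I+\varepsilon)}$. For a set $A$ of disjoint cells, let $\Lambda_A$ be the product of their functions $\Lambda$. The Markov property gives the following rule.

> **Averaging.** Given all samples outside the interiors of some disjoint cells, the functions $\Lambda$ of those cells are independent with mean one.

**Step 2: segments.** For $1\le k\le K$, let $f(k)=\sup\{u:\Gamma(u)\le km\}$. Since $\Gamma$ is strictly increasing, $f(k)\le(1-\varepsilon)L$. Put $\omega=\varepsilon m$.

Call $k$ *short* if $km(I+2\varepsilon)\le v$, and *long* otherwise. For long $k$ we have $f(k)\ge v$. For short $k$ we have $f(k)=km(I+2\varepsilon)$, so

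$$\Lambda_A\le e^{f(k)-\omega}\qquad\text{if }A\text{ has }k\text{ cells and }k\text{ is short}. \tag{7}$$

The value $k=1$ is short, and $f(1)\ge\omega$.

A *segment* $S$ is a run of $k$ consecutive cells, starting at any integer time, with $k\le K$ long. Define

$$c_S=e^{\omega-f(k)},\qquad b=\Big\lceil\frac{f(k)}{\gamma'm}\Big\rceil+2,\qquad s=\Big\lceil\frac{\varepsilon f(k)}{\gamma m}\Big\rceil,\qquad q_S=(b+s+1)m.$$

The *slots* of $S$ are the runs of $b$ cells inside $S$ that start $0,s,2s,\dots$ cells from its left end. If $k\le b$, the only slot is $S$ itself. In either case, any subinterval of $S$ with at least $q_S$ transitions contains a slot.

Since $km<\Gamma(2f(k))\le Cf(k)\log L$, there are at most $C\log L$ slots. Since $f(k)\ge v$ and $v/m\to\infty$, we have $q_S\le(1-\varepsilon)f(k)/\gamma$ for large $\psi$. Writing $\nu_S=c_S2^{\#\text{slots}}$, we obtain

$$\nu_S\le L^Ce^{\omega-v},\qquad \nu_S\lambda^{-q_S}\le L^Ce^{\omega-\varepsilon v}. \tag{8}$$

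A *term* is a pair $(S,\mathcal J)$, where $\mathcal J$ is a set of slots of $S$. It is even or odd according to $|\mathcal J|$, and *full* if $\mathcal J=\emptyset$. Its value is $(-1)^{|\mathcal J|}c_S\Lambda_{S\setminus\cup\mathcal J}$. Let $\Phi_S$ be the sum of the values of all terms on $S$. For a finite interval $B$, define

$$Z_B=\sum_{\mathcal S}\prod_{S\in\mathcal S}\Phi_S,$$

where $\mathcal S$ runs over the families of disjoint segments in $B$, including the empty family.

Averaging over the cells of a slot $W$ makes the terms $\mathcal J$ and $\mathcal J\triangle\{W\}$ cancel. Other segments in the family do not depend on the averaged samples. This gives a second rule.

> **Cancellation.** If a family contains a segment with a slot whose cell interiors avoid a given set of times, then it contributes zero to the marginal of $Z_B\,d\mathsf P$ on those times.

In particular, $\mathsf EZ_B=1$. The same holds for a product of such factors over disjoint intervals.

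**Step 3: odd terms are dominated.** Consider an odd term on a segment of $k$ cells. Its *pieces* are the maximal runs of cells in $S\setminus\cup\mathcal J$. Let them have $k_1,\dots,k_p$ cells. We claim that

$$\sum_if(k_i)\le f(k)\ \text{ if }p\ge2,\qquad f(k_1)+f(1)\le f(k)\ \text{ if }p=1. \tag{9}$$

If $p\ge2$, at least $(p-1)b$ cells have been removed. If $p=1$, at least $b$ cells have been removed, and we add a fictitious piece with $k_2=1$ and take $p=2$. In both cases,

$$\sum_ik_im+(p-1)f(k)/\gamma'\le km-m .$$

Suppose that $\sum_if(k_i)>f(k)$. Choose $0\le u_i<f(k_i)$ whose sum $u$ exceeds $f(k)$ by a sufficiently small amount. By (2),

$$\Gamma(u)\le\sum_i\Gamma(u_i)+(p-1)u/\gamma'\le km .$$

This contradicts the definition of $f(k)$, and (9) follows.

The long pieces are themselves segments. So the value of the odd term is $-\rho$ times the product of the values of the full terms on its long pieces, where

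$$\rho=c_S\prod_{\text{short pieces }A}\Lambda_A\Big/\prod_{\text{long pieces }A}c_A .$$

By (7), $\rho\le\exp\big(\omega-f(k)+\sum_{i}(f(k_i)-\omega)\big)$, with the sum over the actual pieces. Using (9), or $f(k)\ge v\ge2\omega$ when there are no pieces, we get

$$0\le\rho\le e^{-\omega}. \tag{10}$$

**Step 4: positivity.** Expand $Z_B$ as a sum over families of terms on disjoint segments. In each family, replace every odd term by the full terms on its long pieces. The result is a family $\sigma$ of even terms, whose product of values $w(\sigma)$ is nonnegative.

Say that an odd term *matches* $\sigma$ if the members of $\sigma$ that meet its segment are exactly the full terms on its long pieces. The families that produce $\sigma$ correspond bijectively to the sets $\mathcal D$ of disjoint odd terms in $B$ that match $\sigma$. Therefore

$$Z_B=\sum_\sigma w(\sigma)\,\Xi(\sigma),\qquad \Xi(\sigma)=\sum_{\mathcal D}\prod_{a\in\mathcal D}(-\rho_a). \tag{11}$$

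Fix $\sigma$, and let $\Xi_j$ be the last sum restricted to terms that end by time $j$. It equals one for small $j$, and

$$\Xi_j=\Xi_{j-1}-\sum_{\text{matching }a\text{ on some }(i,j]}\rho_a\,\Xi_i .$$

This sum has at most $L^C$ summands, each with $i\ge j-n$.

We show by induction that $\Xi_j\ge(1-\frac1{2n})\Xi_{j-1}>0$. The induction hypothesis gives $\Xi_i\le2\Xi_{j-1}$ for $j-n\le i<j$. By (10), the subtracted sum is then at most $2L^Ce^{-\omega}\Xi_{j-1}$. This is at most $\Xi_{j-1}/(2n)$ for large $\psi$, because $\omega\ge\varepsilon(\log L)^2$.

Thus $\Xi(\sigma)>0$, and $Z_B\,d\mathsf P$ is a probability measure. By cancellation, its marginal on a finite interval of times does not depend on $B$ once $B$ extends $n$ steps beyond that interval on both sides. These marginals are consistent and shift invariant, so they define a stationary law $\mu$.

**Step 5: proof of part 2.** For a segment $S\subset B$, let $Z_{<S}$ and $Z_{>S}$ be the sums $Z$ for the parts of $B$ to its left and right. Averaging over the cells of $S$ bounds the conditional mean of $|\Phi_S|$ by $\nu_S$. Sorting the nonempty families by their rightmost segment gives $Z_B-1=\sum_SZ_{<S}\Phi_S$.

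Take $B$ of length $N+3n$. Since $Z_{<S}\ge0$ has mean one, (8) gives

$$\mathsf E|Z_B-1|\le\sum_{S\subset B}\nu_S\le(N+3n)KL^Ce^{\omega-v}\to0 .$$

**Step 6: proof of part 3.** Let $S^*=(0,n]$, divided into $K$ cells. We claim that on the samples $X_0,\dots,X_n$,

$$d\mu\ge e^{-f(K)}\Lambda_{S^*}\,d\mathsf P. \tag{12}$$

If $K$ is short, there are no segments and $\mu=\mathsf P$, so (12) follows from (7).

If $K$ is long, keep in (11) only those $\sigma$ that contain the full term on $S^*$. No odd term that meets $S^*$ can match such a $\sigma$, because all pieces have fewer than $K$ cells. The sum therefore factorizes, and

$$Z_B\ge Z_{<S^*}\,c_{S^*}\Lambda_{S^*}\,Z_{>S^*}.$$

By cancellation, $Z_{<S^*}Z_{>S^*}$ has conditional mean one given $X_0,\dots,X_n$. This proves (12).

Let $G$ be the event that $r^{(m)}\le e^{m(I+\varepsilon)}$ on all $K$ cells. Choose $\delta>0$ such that $\int\log\max(r,\delta)\,dF_Q<I+\varepsilon/2$. Applying (F3) to this bounded function gives $\mathbb P_1(G^c)\le CKe^{-cm}\to0$.

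On $G$ we have $\Lambda_{S^*}\ge M^{-K}d\mathbb P_1/d\mathsf P$. Since $f(K)\le(1-\varepsilon)L$ and $K=o(L)$, part 3 follows from (12).

**Step 7: proof of part 1.** Fix $t\ge1$ and $A>t$, and take $B=(-A-n,A+n]$. We compare the joint law of the samples at times $[-A,0]$ and $[t,A]$ with the product of their laws. Say that $(i,j]$ *crosses* a time $y$ if $i<y<j$.

Let $S$ range over the symbol $\emptyset$ and the segments that cross $0$ and have no slot inside $(0,\infty)$. Put $U_S=Z_{<S}\Phi_S$, with the conventions $U_\emptyset=Z_{(-A-n,0]}$, $\nu_\emptyset=1$ and $q_\emptyset=0$. By cancellation, the law of the left samples is a marginal of $\sum_SU_S\,d\mathsf P$. The function $U_S$ depends only on times $\le q_S$, and $\mathsf E|U_S|\le\nu_S$.

Define $V_{S'}$ symmetrically at time $t$. It depends only on times $\ge t-q_{S'}$. The product law is a marginal of

$$\sum_{S,S'}(U_S\,d\mathsf P)\otimes(V_{S'}\,d\mathsf P).$$

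For the joint law, cancellation removes every family with a slot inside $(0,t]$. Two kinds of contribution remain.

- The first is $U_SV_{S'}\,d\mathsf P$, where $S,S'$ are disjoint, $S$ does not cross $t$, and $S'$ does not cross $0$. By averaging and positivity, its variation norm is at most $\nu_S\nu_{S'}$.
- The second is $Z_{<S}\Phi_SZ_{>S}\,d\mathsf P$, where $S$ crosses both $0$ and $t$. Here necessarily $q_S>t$, and the norm is at most $\nu_S$.

Call a pair $(S,S')$ *far* if $q_S+q_{S'}<t$. Every far pair occurs in both expansions, and $(\emptyset,\emptyset)$ is far. By Assumption 1, the joint $\mathsf P$-law of a past and a future at lag $d\ge1$ has density within $R\lambda^d$ of one, relative to the product of their laws. So the two contributions of a far pair differ in norm by at most $R\lambda^{t-q_S-q_{S'}}\nu_S\nu_{S'}$.

For any other pair, $\lambda^{t-q_S-q_{S'}}\ge1$, and we bound its contributions separately. By (8),

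$$\zeta:=\sum_{S\text{ crossing }0}\nu_S\lambda^{-q_S}\le nKL^Ce^{\omega-\varepsilon v}\to0 .$$

The norm of the total difference is therefore at most

$$\lambda^t\Big[R(1+\zeta)^2+2\big((1+\zeta)^2-1\big)+\zeta\Big]\le2R\lambda^t$$

for large $\psi$, uniformly in $t$ and $A$. The total variation distance is half of this norm. Letting $A\to\infty$ gives $\beta(t)\le R\lambda^t$. □

## 4. NUMERICAL ILLUSTRATION

Let $P$ generate independent fair bits, and let $Q$ repeat the previous bit with probability $0.9$. The invariant laws agree, and $I\approx0.368$. Take $R=1$ and $\lambda=1/2$. The table evaluates the optimal constant from Theorems 1–3 for $N=\psi^\theta$. It involves no simulation.

| $\theta$ | $>1$ | $(\frac12,1)$ | $0.4$ | $0.3$ | $0.15$ | $0.03$ |
|---|---|---|---|---|---|---|
| $h(\theta)$ | 0 | 1 | 1.6 | 2 | 2.85 | 5.1 |
| $\lim\mathrm{WADD}/\log\psi$ | 2.72 | 4.16 | 5.03 | 5.60 | 6.83 | 10.07 |

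The jump at $\theta=1$ has a simple cause. A history of length $N$ cannot certify probabilities much below $1/N$. For $\theta<1$, an alarm must therefore combine at least two pieces of evidence. Treating them as independent to accuracy $1/\psi$ requires a gap of $\log\psi/\gamma$ samples.

## 5. CONCLUSION

We determined the first-order optimal delay of data-driven change detection when false alarms are controlled over all geometrically mixing processes. It is the sum of the classical information term and a Huffman cost that depends on the amount of historical data. The second term is paid at every regular Markov pair, and a single rule attains the sum at all of them.

The results are asymptotic, and the lower bound uses constraint (1), which is stronger than a bound on the ARL. The behavior at the critical sizes $N=\psi^{1/k+o(1)}$ and the case of unbounded likelihood ratios remain open.
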